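# Does Uniform Sampling Solve Projective Clustering with Exactly $z$ Outliers: When and How?

Claude

*Autonomous unpublished manuscript*

## Abstract

Projective clustering with outliers asks for $k$ flats of dimension $j$ that best fit $n$ points of $\mathbb R^d$ after $z$ points are discarded. It contains PCA with outliers and $k$-center/median/means clustering with outliers. Fast algorithms usually respect the budget $z$ by means of a coreset, and this problem has none. We show that uniform sampling can take its place. For fixed $k,j,\epsilon$ and every input, we compute a $(1+\epsilon)$-approximation with $k$ flats and exactly $z$ outliers in time $nd\cdot(z+2)^{O(1)}$. We also extend the "significance" condition of Huang, Liu and Ding from centers to flats. Under this condition a single uniform sample suffices, and its size is independent of $n$, $d$ and $n/z$. This answers their open question. The main tool is a dimension-free geometric theorem: any long list of solutions has a long sublist that can be merged into one solution which, at every point of space, is nearly as close as all but a bounded number of its members.

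## 1 Introduction

Many datasets concentrate near a few low-dimensional flats. *Projective clustering* looks for $k$ flats of dimension $j$ that minimize the $\ell_p$ norm of the distances from $n$ given points. The case $j=0$ gives $k$-center/median/means, and the case $k=1$, $p=2$ is PCA. One distant point can tilt a flat arbitrarily, so a solution is usually allowed to discard a prescribed number $z$ of outliers.

There are two standard ways to keep the budget $z$ exactly in time nearly linear in $n$. One is a coreset that tolerates outliers [1, 16, 17]. The other is Matoušek's method for LP-type problems, which takes time $n\cdot z^{O(1)}$ [19]. Both need a small subset of the input that controls the solution. Har-Peled [12] showed that small coresets do not exist even for two planes in $\mathbb R^3$. What remains is to enumerate the subspaces spanned by few input points [8, 13]. This takes time $d\cdot n^{\mathrm{poly}(k,j,1/\epsilon)}$, however small $z$ is.

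**Uniform sampling** needs no coreset. However, a solution fitted to a sample misses some input points, and these become extra outliers. Huang, Liu and Ding [14] showed how to avoid this loss for $j=0$ on *significant* instances, whose optimal clusters are large compared with $z$. They obtained constant factors, with an additive error for $k$-median/means. They asked whether significance, or another realistic assumption, can explain uniform sampling for PCA with outliers and projective clustering with outliers.

**Contributions and key ideas.** Fix $k,j,p$ and $\epsilon$.

- **Every instance, exactly $z$ outliers (Theorem 2).** Repeated uniform sampling gives a $(1+\epsilon)$-approximation in time $nd\cdot(z+2)^{O(1)}$. The coordinates, the dimension and the cluster sizes are arbitrary. So a bound of Matoušek's form holds for a problem without coresets. This is our main result.
- **Every instance, one sample (Theorem 3).** If $(1+\delta)z$ outliers are allowed for a fixed $\delta>0$, the time drops to $d\,(n/z)\,\mathrm{polylog}(n/z)$.
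- **Significant instances, one sample, exactly $z$ outliers (Theorem 4).** Our definition of significance reduces to that of [14] when $j=0$. Under it, a sample of size independent of $n$, $d$ and $n/z$ gives a $(1+\epsilon)$-approximation for every finite $p$, with no additive error.
- **Limits (Theorem 5).** The exponent of $z$ must grow with $j$ under the Exponential Time Hypothesis, even if the clusters are large. Neither threshold in the significance condition can be relaxed in general.

Sampling easily produces many solutions, each of which misses a few points. By sampling more often from the missed points, we can make every inlier be missed only a bounded number of times. The difficulty is to turn these solutions into a single one with $k$ flats. Theorem 1 does this without looking at the data. Only $O(z)$ points are missed again and again, so the outliers need to be identified only among them, and there are polynomially many relevant ways to do so.

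### 1.1 Other related works

**Projective clustering.** When $k$ is part of the input, no finite approximation ratio is possible in polynomial time unless P = NP [20]. Without outliers, near-linear schemes and small coresets are known for lines [2] and for bounded integer coordinates [10, 26, 27]. The closest sampling result is due to Ding and Xu [9]. In time $2^{\mathrm{poly}(kj/(\epsilon\gamma))}nd$ they discard $\gamma n$ points and compete with the optimum on *all* points. They avoid the discarding under a regularity assumption, which is a relative of our Definition 2. Simonov et al. [24] proved that PCA with outliers is hard to approximate when the dimension is the parameter.

**Uniform sampling.** Lower bounds on cluster sizes were used for $k$-median in [15, 21]. Sampling more often from violated constraints is Clarkson's idea [7]; see [3] for its constant-round form.

**Merging solutions.** In learning theory, replacing a vote by one hypothesis of the original class is governed by Helly-type parameters [5]. Our starting point is different. Rosenthal's lemma (see [6]) and its extension to vectors by Pór [23] extract rapidly growing subsequences from arbitrary sequences. Lemma 4 is in essence a consequence of Pór's theorem, and we include a short direct proof.

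### 1.2 Preliminaries

The input $P$ is a multiset of $n$ points of $\mathbb R^d$, and $p\in\{1,2,\dots\}\cup\{\infty\}$. A *solution* $\mathbf F$ is a $k$-tuple of flats of dimension at most $j$, and $\mathrm{dist}(x,\mathbf F)$ is the distance from $x$ to their union. Let $\mathrm{Cost}(X,\mathbf F)$ be the $\ell_p$ norm of $(\mathrm{dist}(x,\mathbf F))_{x\in X}$. We write $\Pi_W$ for the orthogonal projection onto $W$.

For a weighted set $Y$ and a real $w\ge0$, let $\Delta^{-w}(Y,\mathbf F)$ be the cost after weight $w$ is removed from the farthest points. If $f(\rho)$ is the weight of the points at distance greater than $\rho$, then
$$\Delta^{-w}(Y,\mathbf F)^p=\int_0^\infty p\rho^{p-1}(f(\rho)-w)_+\,d\rho. \tag{1}$$
For $p=\infty$, the value is the least $\rho\ge0$ with $f(\rho)\le w$.

**Definition 1 (Projective clustering with outliers).** Given $P$ and an integer $0\le z<n$, minimize $\Delta^{-z}(P,\mathbf F)$ over all solutions. The minimum is denoted by $\mathrm{OPT}$.

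The $n-z$ inliers of an optimal solution are divided into clusters by their nearest flat. For $x$ in a cluster $C$, let $\bar x$ be its projection onto the flat of $C$. A set $X\subseteq C$ *$\kappa$-spans* $C$ if every $\bar x$, $x\in C$, is an affine combination $\sum_{y\in X}\lambda_y\bar y$ with $\sum_y|\lambda_y|\le\kappa$.

**Definition 2 (Significant instance).** An instance is *$(m,\kappa)$-significant* if every nonempty cluster $C$ of some optimal solution has the following property. Whenever fewer than $m$ points are removed from $C$ and the rest is split into $k$ parts, some part $\kappa$-spans $C$.

**Remark 1.** For $j=0$ this says just that $|C|\ge m$, as in [14]. For $j=1$, a cluster with at least $4k$ equally spaced projections satisfies it with $m=|C|/2$ and $\kappa=8k+1$. Nothing is assumed about the outliers or about separation between clusters.

Throughout, $\epsilon\le1/2$ unless stated otherwise, and $O(\cdot)$ hides dependence on $k,j,p,\epsilon$. Our proofs give ratios $1+c\epsilon$ with an absolute constant $c$, and the theorems follow by rescaling $\epsilon$. Samples are drawn independently, with replacement.

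We work on a real RAM that can extract roots of polynomials of bounded degree. We use Ramsey's theorem for hypergraphs, the Erdős–Szekeres theorem on monotone subsequences, and the following fact.

**Fact 1 ([4]).** $N$ real polynomials of bounded degree in a bounded number of variables have $N^{O(1)}$ realizable sign vectors, and these can be listed in time $N^{O(1)}$. Given a first-order formula in such polynomials, with a bounded number of variables in all, a satisfying assignment can be found in polynomial time if one exists.

We need three preparatory lemmas. The first adapts known arguments on spans of few points [13, 18], with extra coordinates as in [25]. Put $\tau=\epsilon/(2(j+2)^2)$ and identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$. A *model on $X$* is a solution lying in $\mathrm{span}(Q)\times\mathbb R^{j+1}$ for some $Q\subseteq X$ with $|Q|\le k(j+1+(2j+1)/\tau^2)$.

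**Lemma 1.** For every finite $X$ and every solution $\mathbf F$, some model $\tilde{\mathbf F}$ on $X$ is *faithful*, meaning that
$$(1+\epsilon)^{-1}\mathrm{dist}(x,\mathbf F)\le \mathrm{dist}(x,\tilde{\mathbf F})\le(1+\epsilon)\,\mathrm{dist}(x,\mathbf F)\qquad\text{for all }x\in X.$$

*Proof.* We treat each flat $F$ of $\mathbf F$ separately and take the union of the sets $Q$. Let $\bar x$ be the projection of $x$ onto $F$, and let $\rho_x=\|x-\bar x\|$.

The vectors $\bar x$ span a space of dimension at most $j+1$. For $\theta>0$, choose a basis of maximum volume among the vectors $\bar x/(\rho_x+\theta)$. The same points $x_i$ are chosen along some sequence $\theta\to0$. By Cramer's rule, every $x\in X$ then satisfies
$$\bar x=\sum_i\lambda_i\bar x_i\qquad\text{with }|\lambda_i|\rho_{x_i}\le\rho_x.$$
Start with $Q=\{x_i\}$, and write $W=\mathrm{span}(Q)$ and $v_x=x-\Pi_Wx$. Then $\|v_x\|\le\|x-\sum_i\lambda_ix_i\|\le(j+2)\rho_x$, and this remains true as $Q$ grows.

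Let $U$ be spanned by the direction space of $F$ and the vectors $\bar x_i-x_i$, so $\dim U\le 2j+1$. While some $x$ has $\|\Pi_Uv_x\|>\tau\|v_x\|$, add $x$ to $Q$. The vectors $v_x$ at the moments of insertion are mutually orthogonal. Hence there are at most $(2j+1)/\tau^2$ insertions.

Now let $x\in X$ and $y\in F$. Modulo $W$, the point $y$ equals $(y-\bar x)+\sum_i\lambda_i(\bar x_i-x_i)$. This is a vector of $U$ of norm at most $(j+2)\|x-y\|$. Therefore
$$2|\langle v_x,y\rangle|\le2\tau(j+2)^2\|x-y\|^2=\epsilon\|x-y\|^2.$$
Let $\iota$ be a linear isometry from $\Pi_{W^\perp}\mathrm{span}(F)$ into $\mathbb R^{j+1}$, and put $\tilde y=(\Pi_Wy,\iota\Pi_{W^\perp}y)$. Then $\|x-\tilde y\|^2=\|x-y\|^2+2\langle v_x,y\rangle$. So the flat $\{\tilde y:y\in F\}$ preserves squared distances from $X$ within $1\pm\epsilon$, which suffices for $\epsilon\le1/2$. ∎

A *prefix of $X$* is an initial segment of $X$ when $X$ is sorted by distance to some model on $X$, with ties broken by index.

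**Lemma 2.** There is an integer $e=e(k,j,\epsilon)$ such that the following hold for $\sigma,n\ge2$.

1. A set of at most $\sigma$ points has $O(\sigma^e)$ prefixes, and they can be listed in time $O(d\sigma^e)$.
2. Let $S_1,S_2,\dots$ be weighted sets with at most $\sigma$ points and weight at most $n$ in total. Suppose the points of each $S_i$ have a common weight of at least $1$, and $w_i$ is an integer multiple of that weight. Then $\Psi(\mathbf F)=\|(\Delta^{-w_i}(S_i,\mathbf F))_i\|_p$ can be minimized within a factor $(1+\epsilon)^3$ in time $O(d(\sigma\log n)^e)$.

*Proof.* There are $\sigma^{O(1)}$ choices of $Q$. For fixed $Q$, describe each flat by a point and a projection matrix. A model then has $O(1)$ parameters, and each squared point-to-flat distance is a polynomial of bounded degree in them. The signs of the differences of these polynomials determine the sorted order. Fact 1 gives part 1.

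For part 2, let $\tilde{\mathbf F}$ be a faithful model of a minimizer. Let $R$ be the largest distance to $\tilde{\mathbf F}$ of a point retained in $\Psi(\tilde{\mathbf F})$, or $0$ if there is none. Then $R\le\Psi(\tilde{\mathbf F})$. Put $\theta=\epsilon R/n$ and $A=\lceil\log_{1+\epsilon}(n/\epsilon)\rceil$. Let $\nu_x$ be the least element of $\{1,1+\epsilon,\dots,(1+\epsilon)^A\}$ with $\mathrm{dist}(x,\tilde{\mathbf F})\le\theta\nu_x$, and leave it undefined if there is none.

For retained points, $\nu_x$ is defined and $\theta\nu_x\le(1+\epsilon)\mathrm{dist}(x,\tilde{\mathbf F})+\theta$. So any solution that is within $\theta\nu_x$ of $x$ whenever $\nu_x$ is defined has $\Psi\le(1+2\epsilon)\Psi(\tilde{\mathbf F})$.

The vector $\nu$ is determined by the signs of $O(\sigma\log n)$ polynomials in $\theta$ and the parameters, so we can list all pairs $(Q,\nu)$. For each pair, use Fact 1 to find a model that meets these distance bounds with the least possible $\theta\geq 0$. The minimum exists by compactness. Project each model to $\mathbb R^d$, which does not increase any distance, and return the best result. ∎

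**Lemma 3.** Let $\delta\in(0,\epsilon]$ and $\gamma,\eta\in(0,1)$. Let $S$ be a uniform sample from $Y$ of size $N\ge \frac{C}{\delta\gamma}\log\frac{2}{\delta\gamma\eta}$, where $C=C(k,j,\epsilon)$, and give each sampled point weight $|Y|/N$. With probability at least $1-\eta$, for all solutions $\mathbf F$ and all $w\ge0$, with $w'=(1+\delta)w+\gamma|Y|$,
$$\Delta^{-w'}(S,\mathbf F)\le(1+\epsilon)^3\Delta^{-w}(Y,\mathbf F),\qquad \Delta^{-w'}(Y,\mathbf F)\le(1+\epsilon)^3\Delta^{-w}(S,\mathbf F).$$

*Proof.* We use the classical double-sample argument. Let $\mu$ and $\mu_S$ be the uniform probability measures on $Y$ and $S$, and put $\xi^2=\delta\gamma/8$. For a solution $\mathbf F$ and $\rho\ge 0$, let
$$A=\{x:\mathrm{dist}(x,\mathbf F)>(1+\epsilon)^2\rho\},\qquad B=\{x:\mathrm{dist}(x,\mathbf F)>\rho\}.$$
We claim that with probability at least $1-\eta$, all such pairs satisfy
$$\sqrt{\mu_S(A)}\le\sqrt{\mu(B)}+2\xi,\qquad \sqrt{\mu(A)}\le\sqrt{\mu_S(B)}+2\xi. \tag{2}$$

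Let $S'$ be an independent sample of size $N$. For any fixed set $E$ we have $\mathbb E(\sqrt{\mu_{S'}(E)}-\sqrt{\mu(E)})^2\le1/N$. So if $S$ violates (2), then with probability at least $1/2$ the violation persists when $\mu$ is replaced by $\mu_{S'}$ and $2\xi$ by $\xi$.

In that case take a faithful model of $\mathbf F$ on $S\cup S'$. Let $E$ consist of the points of $S\cup S'$ farther than $(1+\epsilon)\rho$ from it. On $S\cup S'$ we have $A\subseteq E\subseteq B$. Hence $a=\mu_S(E)$ and $b=\mu_{S'}(E)$ satisfy $|\sqrt a-\sqrt b|>\xi$, and so $|a-b|>\xi\sqrt{a+b}$.

By Lemma 2, $E$ belongs to a family of $N^{O(1)}$ sets determined by $S\cup S'$. Swap the $i$-th points of $S$ and $S'$ with probability $1/2$, independently for each $i$. For fixed $E$, the sum $a+b$ does not change, and $N(a-b)$ is a sum of at most $N(a+b)$ random signs. Hoeffding's inequality bounds the probability of the last event by $2\exp(-N\xi^2/2)$. A union bound proves the claim.

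Finally, $\sqrt a\le\sqrt b+2\xi$ implies $a\le(1+\delta)b+\gamma$. Substituting (2) in this form into (1), or into the definition for $p=\infty$, proves the lemma. ∎

## 2 Merging many solutions into one

**High-level idea.** A long sequence of parameter vectors has a subsequence whose coordinates, in a suitable basis, live on rapidly separating scales. An affine function then has one dominant term at almost every index. We keep the term that plays the role of the constant and set the others to zero. This merges flats in bounded dimension. In arbitrary dimension, we first show that a subsequence of the flats can be projected into a subspace of bounded dimension at almost no loss.

**Theorem 1.** For all $k,j,\epsilon$ there is an $r$ with the following property. For every $q$ there is an $M$ such that, for any $d$ and any solutions $\mathbf F_1,\dots,\mathbf F_M$ in $\mathbb R^d$, there are a set $T$ of $q$ indices and a solution $\mathbf G$ for which every $x\in\mathbb R^d$ satisfies
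$$\mathrm{dist}(x,\mathbf G)\le(1+\epsilon)\,\mathrm{dist}(x,\mathbf F_t)\quad\text{for all but at most $r$ indices }t\in T.$$
For fixed parameters, $T$ and $\mathbf G$ can be computed in time $O(d)$.

**Remark 2.** The exceptional indices depend on $x$. What matters is that $r$ depends on neither $q$ nor $d$. In general $\mathbf G$ cannot be one of the given solutions. If $k=1$, $j=0$ and the solutions are orthonormal vectors, the origin works, while a given vector $v$ fails at $x=-v$ for small $\epsilon$.

We prove the theorem through three lemmas. Their conclusions are inherited by subsets of $T$, so we may pass to subsequences repeatedly. In Lemmas 4 and 5 we allow any $\epsilon\in(0,1]$.

**Lemma 4.** For all $D,\epsilon,q$ there is an $M$ such that for any $a_1,\dots,a_M\in\mathbb R^D$ there are a set $T$ of $q$ indices and a point $a\in\mathbb R^D$ with the following property. Every affine map $\Phi$ from $\mathbb R^D$ to a normed space satisfies $\|\Phi(a)\|\le(1+\epsilon)\|\Phi(a_t)\|$ for all but at most $D^2$ indices $t\in T$.

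*Proof.* The case $D=0$ is trivial. By Ramsey's theorem, we may assume that either all $(D+1)$-tuples of the points are affinely dependent or none are. In the first case the points lie in a hyperplane, and we use induction on $D$. So assume the second case, and put $\Lambda=3D/\epsilon$.

*Step 1: large cross-ratios.* Consider $D+3$ indices and a number $i\in\{0,\dots,D-1\}$. Let $J$ consist of the first $i$ and the last $D-1-i$ of the indices, and call the other four $\alpha<s<t<\beta$. Let $g_\alpha$ and $g_\beta$ be nonzero affine functions vanishing at the points indexed by $J\cup\{\alpha\}$ and $J\cup\{\beta\}$, respectively. They are unique up to scaling and vanish at no other point of the sequence. Define
$$\chi_i=\left|\frac{g_\alpha(a_t)\,g_\beta(a_s)}{g_\alpha(a_s)\,g_\beta(a_t)}\right|.$$
Color the $(D+3)$-tuple by the set $\{i:\chi_i>\Lambda^2\}$, and take a large monochromatic set $H$. We claim that its color contains every $i$.

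Fix $i$, and let $J$ be the first $i$ and the last $D-1-i$ elements of $H$. The affine functions vanishing on $J$ form a two-dimensional space. Choose a basis $g,g'$ with $g'\ne0$ on $H\setminus J$. The numbers $y_t=g(a_t)/g'(a_t)$, $t\in H\setminus J$, are distinct. Take a monotone subsequence of them of length $2L+2$, where $L>\Lambda^2$. On this subsequence,
$$\chi_i=\frac{y_t-y_\alpha}{y_s-y_\alpha}\cdot\frac{y_\beta-y_s}{y_\beta-y_t},$$
and both factors are at least $1$. The smallest gap between consecutive terms has at least $L$ further terms on one side. If they come later, let $\alpha,s$ bound this gap and let $t,\beta$ be the last two terms. Then the first factor is at least $L$. The other case is symmetric, which proves the claim.

*Step 2: dominant terms.* For $0\le i\le D$, let $f_i$ be a nonzero affine function vanishing at the first $i$ and the last $D-i$ points of $H$. Let $H'$ be $H$ without its first $D$ and last $D$ elements. By Step 1, each ratio $|f_{i+1}/f_i|$ grows by a factor greater than $\Lambda^2$ at every step along $H'$.

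Consider $\Phi=\sum_iv_if_i$ with vector coefficients $v_i$. Two nonzero terms have norms within a factor $\Lambda$ of each other for at most one $t\in H'$. So for all but $\binom{D+1}2\le D^2$ indices $t\in H'$,
$$(1-\tfrac\epsilon3)\max_i\|v_i\||f_i(a_t)|\le\|\Phi(a_t)\|\le(1+\tfrac\epsilon3)\max_i\|v_i\||f_i(a_t)|. \tag{3}$$
In particular the $f_i$ are linearly independent. They form a basis of the affine functions, and every affine map $\Phi$ has this form.

*Step 3: the point $a$.* Write $1=\sum_ic_if_i$. By (3) and the pigeonhole principle, there are an index $i^*$ and a set $T\subseteq H'$ of size $q$ with $(1+\epsilon/3)|c_{i^*}f_{i^*}(a_t)|\ge1$ for all $t\in T$. Consider the linear functional that sends $f_{i^*}$ to $1/c_{i^*}$ and every other $f_i$ to $0$. It sends the constant $1$ to $1$, so it is evaluation at some point $a$. For each $t\in T$ at which (3) holds for $\Phi$,
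$$\|\Phi(a)\|=\frac{\|v_{i^*}\|}{|c_{i^*}|}\le(1+\tfrac\epsilon3)\|v_{i^*}\||f_{i^*}(a_t)|\le\frac{1+\epsilon/3}{1-\epsilon/3}\|\Phi(a_t)\|\le(1+\epsilon)\|\Phi(a_t)\|.\qquad∎$$

**Lemma 5.** Suppose $k=1$ and all the flats lie in a linear subspace $W$ of dimension at most $w$. Then the existence statement of Theorem 1 holds with $r=w^4$ and $M=M(w,\epsilon,q)$.

*Proof.* By compactness and the pigeonhole principle, we may assume that the direction spaces $V_t$ have equal dimension and that $\|\Pi_{V_t}-\Pi_V\|\le\epsilon/3$, where $V$ is one of them. Each $F_t$ is then the graph $\{y+a_t(y):y\in V\}$ of an affine map $a_t:V\to W\cap V^\perp$. Such maps form a space of dimension at most $w^2$.

For $x\in\mathbb R^d$, the map $\Phi_x(a)=x-\Pi_Vx-a(\Pi_Vx)$ is affine in $a$. Its norm is at least the distance from $x$ to the graph of $a$. Conversely, $v=\Phi_x(a_t)$ is orthogonal to $V$ and $x-v\in F_t$, so
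$$\mathrm{dist}(x,F_t)=\|v-\Pi_{V_t}v\|\ge(1-\epsilon/3)\|v\|.$$
Apply Lemma 4 with accuracy $\epsilon/3$, and let $G$ be the graph of the resulting map $a$. ∎

**Lemma 6.** For every $\ell$ there are $r_1$ and $C_1$ with the following property. For every $q$ there is an $M$ such that, for any linear subspaces $V_1,\dots,V_M\subseteq\mathbb R^d$ of dimension at most $\ell$, there are a set $T$ of $q$ indices and a linear subspace $W_0$ of dimension at most $\ell$ for which every $x$ satisfies $\mathrm{dist}(x,W_0)\le C_1\mathrm{dist}(x,V_t)$ for all but at most $r_1$ indices $t\in T$.

*Proof.* Put $b=(\ell+1)^4+1$ and $r_1=(\ell+1)b$. A *configuration* is a set of $r_1$ indices, cut into consecutive blocks $R_0,\dots,R_\ell$ of size $b$. Call it *good* if, whenever $\mathrm{dist}(x_i,V_t)\le1$ for all $i$ and all $t\in R_i$, some unit vector $\lambda\in\mathbb R^{\ell+1}$ satisfies
$$\Big\|\sum_i\lambda_ix_i\Big\|\le C_0. \tag{4}$$
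The constant $C_0=C_0(\ell)$ is chosen below.

*Step 1: good configurations exist.* Let $L=M(\ell+1,1,r_1)$ from Lemma 5. Suppose that some $L$ indices contain no good configuration. For each of their at most $2^L$ configurations, fix points $x_0,\dots,x_\ell$ witnessing this. These points are linearly independent.

Let $\Gamma$ be a standard Gaussian $(\ell+1)\times d$ matrix. The norm of $\Gamma v$ for a unit vector $v$ has a distribution depending only on $\ell$. So does the least singular value of $\Gamma$ on an $(\ell+1)$-dimensional subspace, and this value is almost surely positive. By a union bound, there are $K=K(\ell)$ and a choice of $\Gamma$ such that for every configuration:

- $\mathrm{dist}(\Gamma x_i,\Gamma V_t)\le K$ for all $i$ and $t\in R_i$;
- $\|\Gamma y\|\ge\|y\|/K$ for all $y\in\mathrm{span}(x_0,\dots,x_\ell)$.

Apply Lemma 5 to the subspaces $\Gamma V_t\subseteq\mathbb R^{\ell+1}$. It returns a configuration and a flat $G$ of dimension at most $\ell$. Each block is larger than the number of exceptions. So $0\in G$, and the witnesses of this configuration satisfy $\mathrm{dist}(\Gamma x_i,G)\le2K$. The $\ell+1$ projections of the $\Gamma x_i$ onto $G$ are linearly dependent. Hence (4) holds with $C_0=2K^2\sqrt{\ell+1}$, a contradiction.

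By Ramsey's theorem, there is therefore a set $T$ of size $\max\{q,L\}$ all of whose configurations are good.

*Step 2: the subspace.* Let $\rho(x)$ be the $r_1$-th smallest of the distances $\mathrm{dist}(x,V_t)$, $t\in T$, and let $B=\{x:\rho(x)\le1\}$.

Any $\ell+1$ points of $B$ satisfy (4) for some unit $\lambda$. To see this, scan $T$ until one of the points has been within distance $1$ of $b$ subspaces. Assign these indices to it as a block, and continue the scan afresh with the remaining points. Each stage uses up at most $b$ of the $(\ell+1)b$ indices available to each remaining point, so all points receive blocks.

Take a finite $B'\subseteq B$. If its span has dimension at most $\ell$, let $W$ be that span. Otherwise choose $x_1,\dots,x_\ell\in B'$ spanning a parallelepiped of maximum volume, and let $W$ be their span. For $x_0\in B'$, maximality implies that each of $x_0,\dots,x_\ell$ has distance at least $\mathrm{dist}(x_0,W)$ from the span of the others. Some coefficient in (4) has absolute value at least $1/\sqrt{\ell+1}$. Hence $\mathrm{dist}(x_0,W)\le C_1:=C_0\sqrt{\ell+1}$.

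The subspaces of dimension at most $\ell$ form a compact set, so a single $W_0$ works for all of $B$. Since $\rho$ is positively homogeneous, $\mathrm{dist}(x,W_0)\le C_1\rho(x)$ for all $x$. ∎

*Proof (of Theorem 1).* It suffices to treat $k=1$. For general $k$, apply that case successively to the first flats of the solutions, then to the second flats, and so on. This multiplies $r$ by $k$.

Put $\ell=j+1$ and $V_t=\mathrm{span}(F_t)$. Lemma 6 gives a long subsequence and a subspace $W_0$. Let $E_t=\Pi_{W_0^\perp}V_t$. Let $e_{t,1},\dots,e_{t,\ell}$ be an orthonormal basis of $E_t$, padded with zero vectors.

Put $q_1=M(2\ell,\epsilon/3,q)$ from Lemma 5 and $h=6q_1$. By Ramsey's theorem, there are $q_1+h$ indices and numbers $c_i\in[-1,1]$ such that $|\langle e_{s,i},e_{t,i}\rangle-c_i|\le1/h$ for all $i$ and all distinct $s,t$ among them. Let $\bar e_i$ be the mean of $e_{t,i}$ over $h$ of these indices, and let $T_1$ consist of the other $q_1$. For distinct $s,t\in T_1$, expanding the product gives
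$$|\langle e_{s,i}-\bar e_i,\,e_{t,i}-\bar e_i\rangle|\le6/h=1/q_1.$$
The Gram matrix of $(e_{t,i}-\bar e_i)_{t\in T_1}$ has diagonal entries at most $4$, so its norm is at most $5$. Let $W=W_0+\mathrm{span}(\bar e_1,\dots,\bar e_\ell)$. Then $\dim W\le2\ell$, and
$$\sum_{t\in T_1}\|\Pi_{E_t}v\|^2\le5\ell\|v\|^2\qquad\text{for all }v\perp W.$$

Fix $x$, and put $v=x-\Pi_Wx$ and $\eta=\epsilon/(3C_1(C_1+1))$. All but $r_1+5\ell/\eta^2$ indices $t\in T_1$ satisfy both
$$\|\Pi_{E_t}v\|\le\eta\|v\|\quad\text{and}\quad \mathrm{dist}(x,W_0)\le C_1\mathrm{dist}(x,F_t).$$
For such a $t$, let $y$ be the point of $F_t$ nearest to $x$, at distance $\rho$. Then $\|v\|\le C_1\rho$. The vector $y'=\Pi_{W_0^\perp}y$ lies in $E_t$ and has norm at most $(C_1+1)\rho$. Thus
$$\|x-\Pi_Wy\|^2\le\rho^2+2\langle v,y'\rangle\le\big(1+2\eta C_1(C_1+1)\big)\rho^2,$$
and so $\mathrm{dist}(x,\Pi_WF_t)\le(1+\epsilon/3)\,\mathrm{dist}(x,F_t)$.

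Now apply Lemma 5, with accuracy $\epsilon/3$, to the flats $\Pi_WF_t$, $t\in T_1$. This proves the existence statement with $r=\lceil r_1+5\ell/\eta^2+(2\ell)^4\rceil$, which does not depend on $q$.

To compute $T$ and $\mathbf G$, work inside the linear span of all the given flats, which has bounded dimension. There the required property is a first-order formula of bounded size, so Fact 1 applies. A component of $x$ orthogonal to the span adds the same amount to all squared distances, and the inequalities remain true. ∎

## 3 Projective clustering with outliers

**High-level idea.** In each round we fit a solution to uniform samples and let it *skip* the points that it serves worst. The *level* of a point is the number of times it has been skipped, and each level is sampled separately. The levels shrink polynomially until only $O(z)$ points remain, which happens at a constant level $s$. There we guess which points to discard. The survivors contain no outliers, so the levels shrink again and level $2s$ stays empty. Theorem 1 then merges the solutions of the different rounds. The second algorithm runs the first on a single uniform sample.

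### 3.1 The First Algorithm

Let $e$ be as in Lemma 2 and $r$ as in Theorem 1. Set
$$s=5e+1,\qquad q=\lceil(r+2s)(1+1/\epsilon)\rceil,\qquad N=\lceil n^{1/(2e)}\rceil,\qquad\gamma=N^{-1/2},$$
and let $M$ be given by Theorem 1 for this $q$. Put $z_i=z$ for $i<s$ and $z_i=0$ for $i\ge s$. We assume that $n$ exceeds a large constant, since otherwise Lemma 2 solves the problem directly.

> **Algorithm 1: Uni-Projective Outliers I**
>
> **Input:** $P$ and $z$. Every point starts at level $0$.
>
> For $t=1,\dots,M$:
>
> 1. Let $P_i$ be the set of undeleted points at level $i$. If $|P_i|\le N$, set $S_i=P_i$ and $w_i=z_i$. Otherwise let $S_i$ be a uniform sample of $N$ points of $P_i$, each of weight $|P_i|/N$, and let $w_i$ be $(1+\epsilon)z_i+\gamma|P_i|$ rounded up to a multiple of this weight.
> 2. Compute $\mathbf F_t$ by applying Lemma 2(2) to the sets $S_i$ and budgets $w_i$.
> 3. In each $P_i$, skip the $3z_i+\lfloor5\gamma|P_i|\rfloor$ points farthest from $\mathbf F_t$, or all of $P_i$ if it is smaller. Raise the level of every skipped point by one.
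> 4. Let $B_t$ be the set of points that have just reached level $s$. Branch over all prefixes $X_t$ of $B_t$, and in each branch delete $B_t\setminus X_t$.
>
> At the end of each branch, merge $\mathbf F_1,\dots,\mathbf F_M$ into $\mathbf G$ by Theorem 1.
>
> **Output** the solution $\mathbf G$ with the smallest $\Delta^{-z}(P,\mathbf G)$.

**Theorem 2.** For every $P\subset\mathbb R^d$ and every $z$, Algorithm 1 runs in time $nd\cdot(z+2)^{O(1)}$. With probability at least $1-1/n$, it returns $k$ flats of dimension at most $j$ with $\Delta^{-z}(P,\mathbf G)\le(1+\epsilon)\mathrm{OPT}$.

**Remark 3.** The time is $n^{1+o(1)}d$ whenever $z=n^{o(1)}$. For every fixed $c>0$ it is $O(d(n^{1+c}+z^{O(1)}))$, with the last exponent depending on $c$. The hidden constants, including the exponent of $z$, come from Ramsey's theorem and are enormous. The theorem concerns the dependence on $n$, $d$ and $z$, and we do not propose the algorithm for practical use.

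Before proving the theorem, we bound the sizes of the levels.

**Lemma 7.** On every branch, at most $6Mz$ points reach level $s$, and no point reaches level $2s$.

*Proof.* Let $A_i$ be the number of points that ever reach level $i$, and put $\lambda=5M\gamma$. Since $\gamma\le n^{-1/(4e)}$ and $n$ is large, we have $\lambda\le n^{-1/(5e)}\le1/2$ and $\lambda^sn<1$. Summing Step 3 over the $M$ rounds gives $A_{i+1}\le3Mz_i+\lambda A_i$. Hence $A_s\le\lambda^sn+6Mz<6Mz+1$ and $A_{2s}\le\lambda^sA_s\le\lambda^sn<1$. ∎

*Proof (of Theorem 2).* **Running time.** One round on one branch solves an instance with at most $2sN$ points, in time $O(d(N\log n)^e)=O(nd)$. Computing the distances and selecting the skipped points also take time $O(nd)$. By Lemmas 2 and 7, Step 4 creates $(z+2)^{O(1)}$ branches. The depth $M$ is constant, and each leaf is processed in time $O(nd)$.

**A good branch.** Let $\mathbf F^*$ be optimal, with a set $I$ of $n-z$ inliers. In round $t$, take a faithful model $\tilde{\mathbf F}$ of $\mathbf F^*$ on $B_t$. Follow the branch in which $X_t$ is the prefix of size $|B_t\cap I|$ for this model. Then
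$$\mathrm{Cost}(X_t,\mathbf F^*)\le(1+\epsilon)\mathrm{Cost}(X_t,\tilde{\mathbf F})\le(1+\epsilon)\mathrm{Cost}(B_t\cap I,\tilde{\mathbf F})\le(1+\epsilon)^2\mathrm{Cost}(B_t\cap I,\mathbf F^*).$$
Let $I_t$ be obtained from $I$ by replacing $B_{t'}\cap I$ with $X_{t'}$ for every $t'<t$. The sets $B_{t'}$ are disjoint, so the errors do not accumulate:
$$|I_t|=n-z,\qquad\mathrm{Cost}(I_t,\mathbf F^*)\le(1+\epsilon)^2\mathrm{OPT}.$$
At the start of round $t$, no point of $I_t$ has been deleted, and every undeleted point of level at least $s$ lies in $I_t$. So $|P_i\setminus I_t|\le z_i$ for all $i$, and
$$\big\|(\Delta^{-z_i}(P_i,\mathbf F^*))_i\big\|_p\le(1+\epsilon)^2\mathrm{OPT}. \tag{5}$$

**One round.** Apply Lemma 3 with $\delta=\epsilon$ and $\eta=n^{-2}$ to every sample drawn on this branch. Its size condition holds for large $n$. There are at most $2sM$ such samples, each drawn with fresh randomness. So all of them satisfy the lemma with probability at least $1-1/n$.

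By (5) and Lemma 3, $\Psi(\mathbf F^*)\le(1+\epsilon)^5\mathrm{OPT}$. Lemma 2 then gives $\Psi(\mathbf F_t)\le(1+\epsilon)^8\mathrm{OPT}$. A sampled level has $\gamma|P_i|\ge1$ and $w_i\le(1+\epsilon)z_i+2\gamma|P_i|$, so
$$(1+\epsilon)w_i+\gamma|P_i|\le3z_i+4\gamma|P_i|\le3z_i+\lfloor5\gamma|P_i|\rfloor.$$
A level that is not sampled has $S_i=P_i$ and $w_i=z_i$. Let $K_t$ be the set of points that are undeleted at the start of round $t$ and are not skipped in it. The second inequality of Lemma 3 now gives
$$\mathrm{Cost}(K_t,\mathbf F_t)\le(1+\epsilon)^{11}\mathrm{OPT}. \tag{6}$$

**Merging.** Let $T$ and $\mathbf G$ be given by Theorem 1, and let $x\in I_{M+1}$. This point is never deleted, and by Lemma 7 it is skipped fewer than $2s$ times. So at least $q-r-2s\ge q/(1+\epsilon)$ indices $t\in T$ satisfy both
$$x\in K_t\quad\text{and}\quad\mathrm{dist}(x,\mathbf G)\le(1+\epsilon)\,\mathrm{dist}(x,\mathbf F_t).$$
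For $p=\infty$, one such index and (6) give $\mathrm{dist}(x,\mathbf G)\le(1+\epsilon)^{12}\mathrm{OPT}$. For finite $p$, summing over these indices and over $x$ gives
$$\frac q{1+\epsilon}\,\mathrm{Cost}(I_{M+1},\mathbf G)^p\le(1+\epsilon)^p\sum_{t\in T}\mathrm{Cost}(K_t,\mathbf F_t)^p.$$
In both cases $\mathrm{Cost}(I_{M+1},\mathbf G)\le(1+\epsilon)^{13}\mathrm{OPT}$. Since $|I_{M+1}|=n-z$, the theorem follows. ∎

### 3.2 The Second Algorithm

> **Algorithm 2: Uni-Projective Outliers II**
>
> **Input:** sample access to $P$, a real budget $w\in[0,n]$ and a real slack $u\in(0,n]$.
>
> 1. Put $\delta=\min\{\epsilon,u/(6w)\}$ and $\gamma=u/(8n)$. Draw a uniform sample $S$ of the size $N$ required by Lemma 3 for $\eta=1/20$.
> 2. Run Algorithm 1 on $S$ with $\hat z=\lceil((1+\delta)w+\gamma n)N/n\rceil$ outliers. If $\hat z\ge N$, take any solution.
>
> **Output** the resulting solution $\mathbf H$.

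**Theorem 3.** Algorithm 2 draws $O\big(\frac nu(1+\frac wu)\log\frac{4n}u\big)$ points and runs in time $O\big(d\,\frac nu\big((1+\frac wu)\log\frac{4n}u\big)^{O(1)}\big)$. With probability at least $0.9$,
$$\Delta^{-(w+u)}(P,\mathbf H)\le(1+\epsilon)\Delta^{-w}(P,\mathbf F)\quad\text{for every solution }\mathbf F.$$

*Proof.* We have $1/(\delta\gamma)=O(\frac nu(1+\frac wu))$ and $\hat z=O((1+\frac wu)^2\log\frac{4n}u)$. With Theorem 2, this gives both bounds.

Give the sampled points weight $n/N$, and put $\hat w=\hat zn/N$. Then $(1+\delta)w+\gamma n\le\hat w\le(1+\delta)w+2\gamma n$, and so
$$(1+\delta)\hat w+\gamma n\le w+3\delta w+4\gamma n\le w+u.$$
By Lemma 3 and Theorem 2, with probability at least $1-1/20-1/N\ge0.9$,
$$\Delta^{-(w+u)}(P,\mathbf H)\le(1+\epsilon)^3\Delta^{-\hat w}(S,\mathbf H)\le(1+\epsilon)^4\Delta^{-\hat w}(S,\mathbf F)\le(1+\epsilon)^7\Delta^{-w}(P,\mathbf F).\qquad∎$$

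On significant instances the slack can be removed.

**Theorem 4.** Suppose the instance is $(m,\kappa)$-significant with $m>z$, and $p$ is finite. For suitable $w$ and $u$, Algorithm 2 draws
$$O\Big(\kappa^{2p}\frac{nm}{(m-z)^2}\log\frac{4\kappa n}{m-z}\Big)$$
points. With probability at least $0.9$, its output satisfies $\Delta^{-z}(P,\mathbf H)\le(1+\epsilon)\mathrm{OPT}$.

For $p=\infty$, the sample bound holds with $\kappa$ omitted, and the ratio is $1+(2+\epsilon)\kappa$.

**Remark 4.** In the notation of [14], $m=\epsilon_1n/k$ and $z=\epsilon_2n/k$. For fixed $\kappa$ the sample size is then $O\big(\frac{\epsilon_1}{(\epsilon_1-\epsilon_2)^2}\log\frac{2}{\epsilon_1-\epsilon_2}\big)$. The running time is $d$ times a polynomial in this quantity. Taking $k=1$ and $p=2$ gives the result for PCA with outliers.

*Proof (of Theorem 4).* Let $\mathbf F^*$ be the optimal solution of Definition 2, and put $g=m-z$. First let $p$ be finite. Set
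$$v=\frac g{16}\Big(\frac\epsilon{4\kappa}\Big)^p,\qquad w=z+v,\qquad u=\epsilon v,\qquad R=2(8/g)^{1/p}\,\mathrm{OPT}.$$
The sample bound follows from Theorem 3. Assume that the conclusion of that theorem holds.

*No inlier is far from $\mathbf H$.* Since $\Delta^{-(w+u)}(P,\mathbf H)\le2\,\mathrm{OPT}$, at most $w+u+g/8$ points are farther than $R$ from $\mathbf H$. At most $g/8$ inliers are farther than $R$ from $\mathbf F^*$. Together these are fewer than $m$ points.

Remove them from a cluster $C$, and split the rest by the nearest flat of $\mathbf H$. Some part $\kappa$-spans $C$, and the projections $\bar y$ of its points are within $2R$ of one flat $H$. The displacement of a point from $H$ is an affine function of the point. Hence $\mathrm{dist}(\bar x,H)\le2\kappa R$ for all $x\in C$, and every inlier satisfies
$$\mathrm{dist}(x,\mathbf H)\le\mathrm{dist}(x,\mathbf F^*)+2\kappa R. \tag{7}$$

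*Restoring the budget.* For $t\in[0,n)$, let $h(t)$ and $\varphi(t)$ be the $(\lfloor t\rfloor+1)$-th largest distances from $P$ to $\mathbf H$ and to $\mathbf F^*$. By (7), $h(t)\le\varphi(t)+2\kappa R$ for $t\ge z$. We use this on $[z,w+u]$ and Theorem 3 on the rest. Minkowski's inequality gives
$$\Delta^{-z}(P,\mathbf H)\le\Big(\int_z^{w+u}\varphi^p+(1+\epsilon)^p\int_w^n\varphi^p\Big)^{1/p}+2\kappa R\,(v+u)^{1/p}.$$
The last term is at most $\epsilon\,\mathrm{OPT}$ by the choice of $v$. The two integrals overlap on $[w,w+u]$. Since $\varphi$ is nonincreasing,
$$\int_w^{w+u}\varphi^p\le\frac uv\int_z^w\varphi^p\le\epsilon\,\mathrm{OPT}^p.$$
So $\Delta^{-z}(P,\mathbf H)\le((1+\epsilon)^2+\epsilon)\mathrm{OPT}$.

For $p=\infty$, take $w=z$ and $u=g/2$. Fewer than $m$ points are farther than $(1+\epsilon)\mathrm{OPT}$ from $\mathbf H$. The same splitting argument puts every $\bar x$ within $(2+\epsilon)\kappa\,\mathrm{OPT}$ of $\mathbf H$, and $\|x-\bar x\|\le\mathrm{OPT}$. ∎

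## 4 Extreme examples

The $K$-SUM problem asks whether some $K$ of $L$ given distinct integers sum to zero. Under the Exponential Time Hypothesis, it cannot be solved in time $L^{o(K)}$ [22]. By part 1 below, the exponent of $z$ in a bound of the form of Theorem 2 therefore cannot be $o(j)$ in the standard bit model.

**Theorem 5.** Consider algorithms that achieve a finite approximation ratio with exactly $z$ outliers, with probability at least $2/3$.

1. For $k=1$ and $j\ge1$, such an algorithm solves $(j+1)$-SUM on $L$ integers through one instance with $n=O(L)$ and $d=j+1$. The optimal cluster of this instance has more than $100z$ points.
2. On $(z,1)$-significant instances, such an algorithm must read $\Omega(n)$ points in the worst case.
3. Let $k\ge2$, and replace "$k$ parts" by "$k-1$ parts" in Definition 2. Then such an algorithm must read $\Omega(n)$ points, even for lines in the plane with $z=0$, $m=(n-1)/k^2$ and $\kappa=2k$.

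*Proof.* 1. We use Erickson's variant of the moment curve [11]. Map each integer $t$ to $(1,t,\dots,t^{j-1},t^{j+1})$. The determinant of $j+1$ such vectors is the Vandermonde determinant times the sum of the $j+1$ integers. Add $100L$ copies of the origin and put $z=L-j-1$. A flat of cost zero must contain the origin and $j+1$ of the vectors. So $\mathrm{OPT}=0$ exactly when some $j+1$ of the integers sum to zero.

2. Let $k=1$, $j=0$ and $z\ge2$. Put $z$ points at one of the locations $0,1$ on a line, $z-1$ points at the other, and one point at $2$. The only solution of cost zero is the more popular location. Finding it means computing the majority of $n-1$ bits with margin one, which takes $\Omega(n)$ queries.

3. Take $m$ copies of every point of the grid $\{1,\dots,k\}^2$. At a random position of the input, insert one further point, chosen at random from $(3/2,1)$ and $(1,3/2)$. The rows or the columns give cost zero. After fewer than $m$ points are removed from a cluster, all its $k$ grid locations remain occupied. One of any $k-1$ parts contains two of these locations, and so it $2k$-spans the cluster.

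Any $k$ lines that cover the grid must partition it into sets of $k$ grid points. A line with $k$ grid points is a row, a column or a main diagonal. Covering $(3/2,1)$ thus requires the first row, and covering $(1,3/2)$ requires the first column. These two lines share a grid point, so no solution has cost zero in both cases. An algorithm that reads $o(n)$ points sees the inserted point with probability $o(1)$, and hence succeeds with probability at most $1/2+o(1)$. ∎

## 5 Future Work

The main quantitative question is the size of $M$ in Theorem 1, which controls both the number of rounds and the exponent of $z$. We do not know whether that exponent can be polynomial in $k$, $j$ and $1/\epsilon$ while the time stays linear in $n$. It would also be useful to know which other families of shapes can be merged as in Theorem 1. Algorithm 1 uses the geometry of flats only through that theorem and Lemmas 1–3.
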